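\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ic}{\mathbf{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1 }}%
{\hfill$\square$\vspace{0.5\baselineskip}}

\begin{document}

\title{Traffic lights, chessboards and fixed cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A traffic light is programmed in advance. It may be green half of the
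time, and it may switch once every $\ell$ units of time on average. For
Bernoulli arrivals with $p<1/2$ and any fixed integer $\ell$, we prove
that alternating red and green blocks of length $\ell$ make the maximum
line length stochastically smallest among all such schedules, periodic
or not, up to an error that vanishes as the horizon grows. In the
continuous-time version of the model, with Poisson growth at red and
Poisson decline at green, the same holds for unequal shares of red and
green, and for stable intersections with lost time and prescribed mean
green times. The proof rests on reflection positivity.
\end{abstract}

\section{Introduction}
\label{s:introduction}

A traffic light follows a \emph{schedule} $w$, chosen in advance for a
period of length $T$. The schedule is a finite sequence of blocks,
alternately red and green, of lengths $\ell_1,\ldots,\ell_n$. We fix $p$
and $q=1-p$, with $0<p<q$, and we describe the traffic by a process
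$\{X_t\}$ with independent increments and $X_0=0$. Over a red stretch of
length $t$ it goes up by a random amount $B_t$, and over a green stretch
it goes down by $B'_t$. We treat two models side by side.
\begin{itemize}
\item
In \emph{discrete time}, all lengths are integers, and $B_t$ and $B'_t$
are binomial with parameters $(t,p)$ and $(t,q)$. Each slot brings a car
with probability $p$, and each green slot lets one car through. This is
the model of Finch, Latouche, Louchard and Meini~\cite{fllm}.
\item
In \emph{continuous time}, $B_t$ and $B'_t$ are Poisson with means $pt$
and $qt$. The slots are replaced by the ticks of a Poisson process,
while the light is timed by an ordinary clock.
\end{itemize}
The line is initially empty. Its length at time $t$ is
$X_t-\min_{s\le t}X_s$, and its maximum length is
\[
M_T=\max_{0\le s\le t\le T}(X_t-X_s).
\]

The \emph{fixed cycle} $w_\ell$ begins with red and has blocks of length
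$\ell$, the last one being cut at time $T$. The distribution of $M_T$
under $w_\ell$ is studied in~\cite{fllm} by means of the Poisson clumping
heuristic (Aldous~\cite{aldous}). Limit theorems for maxima of this kind
go back to Iglehart~\cite{iglehart} and Karlin and Dembo~\cite{kd}. Fixed
cycles are also the standing assumption in the analysis of delays
(Darroch~\cite{darroch}) and in the choice of signal settings (Boon
{\it et al.}~\cite{bjlt}). Our purpose is to find out whether anything is
lost by this assumption.

Finch and Louchard~\cite{fl} observe that $\ell=1$ does better than
$\ell=2$ or $3$, and they ask whether any strategy with equal shares of
red and green does better still. Real lights have long blocks because
switching is costly, and so we put the question for every $\ell$. Let
$\WW(T,\ell)$ be the set of all schedules of length $T$ that are green
for at most $T/2$ units of time and switch at most $T/\ell$ times. It
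contains $w_\ell$. Its other members may mix short and long blocks in any
manner, they need not be periodic, and they may be tuned to the horizon
and to the level that one wishes to avoid.

When switching is free, the optimality of evenly spread schedules for
mean queue lengths comes from multimodularity (Hajek~\cite{hajek}, Altman
{\it et al.}~\cite{agh}). That method compares two cumulative schedules
with their pointwise maximum and minimum. It does not respect a limit on
switching, since two new switches appear wherever a red stretch of one
schedule crosses a green stretch of the other.

To state the answer, we set $m=(q-p)/2$ and we define $\eta$, $a$ and
$\psi$ as follows:
\[
\begin{array}{l|ccc}
 & \eta & a & \psi(\omega)\\ \hline
\mbox{discrete time} & (p/q)^2 & \ln(q/p) & 2pq(1+\cos\omega)\\
\mbox{continuous time} & p/q & q-p & \exp(2\sqrt{pq}\cos\omega-1)
\end{array}
\]
In both cases, $0\le\psi(\omega)\le\psi(0)<1$. We write
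$\tau=-\frac12\ln\psi$, we denote by $\nu$ the probability measure on
$(-\pi,\pi)$ with density
$(1-\eta)/(2\pi|1-\sqrt\eta\,e^{\ic\omega}|^2)$, and we define, for all
real $x>0$,
\begin{equation}
   \label{e:chi}
\kappa(x)=\exp\int\ln\frac{\sinh(x\tau)}{x}\ud\nu,
\qquad
\chi(x)=\frac{\kappa(x)^2}{(1-\eta)m}.
\end{equation}

\begin{thm}
   \label{t:main}
Fix $0<p<1/2$ and $\ell>0$, with $\ell$ an integer in discrete time.
\begin{enumerate}
\item[(a)]
For every $\eps>0$ there is a $k_0$ such that, for $k\ge k_0$ and
$T\ge k^3$,
\begin{align*}
\P_w[M_T<k] & \le \exp(-(1-\eps)\chi(\ell)\,T\eta^k)
   \quad\mbox{for all $w\in\WW(T,\ell)$,}\\
\P_{w_\ell}[M_T<k] & \ge \exp(-(1+\eps)\chi(\ell)\,T\eta^k).
\end{align*}
\item[(b)]
The fixed cycle is asymptotically optimal in the stochastic order:
\[
\lim_{T\to\infty}\ \sup_{w\in\WW(T,\ell)}\ \sum_{k\ge1}
\big(\P_w[M_T<k]-\P_{w_\ell}[M_T<k]\big)^+=0.
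\]
In particular,
$\inf_{w\in\WW(T,\ell)}\E_w(M_T)=\E_{w_\ell}(M_T)-o(1)$.
\item[(c)]
If $w\in\WW(T,\ell)$ is chosen for each $T$ so that
$\E_w(M_T)\le\E_{w_\ell}(M_T)+o(1)$, then for every $\eps>0$ the blocks
of $w$ with $|\ell_j-\ell|\ge\eps$ have total length $o(T)$.
\end{enumerate}
\end{thm}

In continuous time we may dispense with equal shares, and this allows us
to treat a whole intersection. Take $J\ge2$ independent streams. The
$i$th line gains cars at Poisson rate $\lambda_i>0$ while its light is
red, and it loses cars at Poisson rate $\mu_i$ while its light is green.
We prescribe mean green times $g_1,\ldots,g_J>0$ and a mean cycle length
$c\ge g_1+\cdots+g_J$, the difference being the time lost in changing
over. An \emph{$N$-plan} is a programme of length $Nc$ that gives stream
$i$ at most $N$ green intervals, of total length $Ng_i$, for each $i$. A
\emph{fixed} plan repeats $N$ times the same cycle, in which stream $i$
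has one green interval of length $g_i$. We denote by $M^{(i)}$ the
maximum length of the $i$th line.

\begin{thm}
   \label{t:intersection}
In continuous time, assume that $\lambda_i(c-g_i)<\mu_ig_i$ for all $i$.
As $N\to\infty$,
\[
\P_{\rm plan}[M^{(i)}<k_i\mbox{ for all }i]\le
\P_{\rm fixed}[M^{(i)}<k_i\mbox{ for all }i]+o(1),
\]
uniformly over all $N$-plans and all levels $k_1,\ldots,k_J$.
\end{thm}

Both theorems concern long horizons, and Remark~\ref{r:small} shows that
a fixed cycle may be beaten when the horizon and the level are given. We
make no claim about unequal shares in discrete time, about mean delays,
or about lights that react to the traffic.

Our starting point is the conjecture in \cite[Remark 4.2]{fllm} that the
clumping constant is proportional to a square. A square suggests a
Hilbert space, and indeed the red and the green transition operators are
adjoint, up to a factor. This is a form of reflection positivity, which
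leads in statistical mechanics to the chessboard estimates of
Fr\"ohlich {\it et al.}~\cite{fils}. We borrow from Giuliani, Lebowitz
and Lieb~\cite{gll} the idea of reflecting at the ends of the blocks,
which they use to obtain stripes of equal width in Ising chains. To pass
from the resulting inequality to $M_T$ we use the double-sum method of
Pickands~\cite{pickands}. A squared constant of Pickands type also
appears in Piterbarg's analysis of Gaussian storage~\cite{piterbarg}.

Section~\ref{s:toeplitz} describes the symmetry between red and green,
and Section~\ref{s:chessboard} contains the chessboard inequality, which
holds exactly for every finite schedule. We convert it in
Section~\ref{s:clumps} into a bound on the rate of overflow, uniform over
schedules, and we prove the two theorems in Section~\ref{s:optimal}. One
second-moment estimate is left to Appendix~\ref{s:overlap}.

\section{Toeplitz structure}
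\label{s:toeplitz}

Inspection of the binomial and Poisson probabilities shows that, in both
models,
\begin{equation}
   \label{e:mirror}
\P[B_t=n]=\eta^n e^{at}\,\P[B'_t=n].
\end{equation}
For functions on $\ZZ$ we define
\[
\langle f,g\rangle=(1-\eta)\sum_{x\in\ZZ}\eta^x f(x)g(x),
\qquad \|f\|^2=\langle f,f\rangle,
\]
and we define the Toeplitz operators $U_tf(x)=\E f(x+B_t)$ and
$V_tf(x)=\E f(x-B'_t)$. For non-negative $f$ and $g$, (\ref{e:mirror})
gives
\begin{equation}
   \label{e:adjoint}
\langle f,U_tg\rangle=e^{at}\langle V_tf,g\rangle,
\quad
\langle 1,U_tg\rangle=e^{at}\langle 1,g\rangle,
\quad
\langle 1,V_tf\rangle=e^{-at}\langle 1,f\rangle.
\end{equation}

We write $z=\sqrt\eta\,e^{\ic\omega}$ throughout. A direct calculation
gives
\begin{equation}
   \label{e:symbol}
e^{-at}|\E z^{-B_t}|^2=\psi(\omega)^t,
\qquad
\E z^{B'_t}=e^{-at}\,\overline{\E z^{-B_t}}.
\end{equation}
The density of $\nu$ is the Poisson kernel of the unit disk at the point
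$\sqrt\eta$. Hence
$\int e^{\ic n\omega}\ud\nu=\eta^{|n|/2}$ and
$\int\ln|1+e^{\ic\omega}|\ud\nu=\ln(1+\sqrt\eta)$, and it follows in both
models that $\int\tau\ud\nu=a/2$. Since
$1-\psi^t=2e^{-t\tau}\sinh(t\tau)$, the quantity
\[
\CC(t)=\exp\int\ln(1-\psi^t)\ud\nu
\]
is related to $\kappa$ by
\begin{equation}
   \label{e:Ckappa}
\CC(t)\,e^{at/2}=2t\,\kappa(t).
\end{equation}

\begin{lem}
   \label{t:convex}
The function $\kappa$ has a finite limit $\kappa(0)>0$ at $0$. The
function $\ln\chi(x)$ has a positive derivative for $x>0$ and tends to
infinity with $x$, and $x\ln\chi(x)$ is strictly convex.
\end{lem}
\begin{proof}
We have $\ln\kappa(x)=\int\ln\tau\ud\nu+\int\Lambda(x\tau)\ud\nu$, with
$\Lambda(y)=\ln(y^{-1}\sinh y)$. The first integral is finite because
$\tau$ is integrable and bounded away from $0$. The function $\Lambda$ is
the cumulant generating function of the uniform distribution on $[-1,1]$.
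It is therefore strictly convex, with $\Lambda(0)=0$ and $0<\Lambda'(y)<1$
for $y>0$. We may differentiate under the integral, and we find that
$(\ln\chi)'$ is positive and increasing. All the claims follow.
\end{proof}

Let $\UU$ be the set of functions $u(x)=\P[x+Y\ge0]$, where $Y$ is a
non-negative integer random variable with $\E\eta^{-Y}<\infty$. Such a
function equals $1$ for $x\ge0$, and
\begin{equation}
   \label{e:mass}
\|u\|^2\le\langle1,u\rangle=\E\eta^{-Y}.
\end{equation}
We define
\[
\DD_t(u)=\|u\|^2-e^{-at}\|U_tu\|^2=\langle u,(I-V_tU_t)u\rangle .
\]
This is the Dirichlet form of the random walk that makes one step per
cycle of $w_t$. The next lemma is the easy half of Szeg\H{o}'s extremal
theorem~\cite{gs}.

\begin{lem}
   \label{t:szego}
For every $u$ in $\UU$, $\DD_t(u)\ge\CC(t)$.
\end{lem}
\begin{proof}
We have $\sum_xu(x)z^x=\E z^{-Y}/(1-z)$, so that
$\|u\|^2=\int|\E z^{-Y}|^2\ud\nu$ by Parseval's identity. The function
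$U_tu$ corresponds to the independent sum $Y+B_t$. By (\ref{e:symbol})
and Jensen's inequality,
\[
\DD_t(u)=\int(1-\psi^t)\,|\E z^{-Y}|^2\ud\nu
\ge\CC(t)\exp\Big(2\int\ln|\E z^{-Y}|\ud\nu\Big).
\]
The function $F(y)=\E(y/\sqrt\eta)^Y$ is analytic in a neighbourhood of
the closed unit disk, and $|\E z^{-Y}|=|F(e^{\ic\omega})|$. As $\ln|F|$
is subharmonic, the last integral is at least $\ln F(\sqrt\eta)=0$.
\end{proof}

\section{Chessboard inequality}
\label{s:chessboard}

The \emph{height} $h(t)$ of a schedule is the red time minus the green
time in $[0,t]$, and $\ell(t)$ is the length of the block that contains
$t$. Both are defined for real $t$, and $h$ is piecewise linear with
slopes $\pm1$. For a schedule $w$ of length $L$, we set
\[
Y_w=\max_{0\le t\le L}X_t,
\qquad
\Gamma(w)=\E\,\eta^{-Y_w}.
\]
Although $\Gamma(w)$ depends on all the blocks jointly, it is bounded
below by a sum with one term for each block.

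\begin{thm}
   \label{t:chess}
Cut a schedule $w$ in any manner into pieces of one colour each. If the
$j$th piece has length $t_j$, and if $h_j$ is the height at its midpoint,
then
\[
\Gamma(w)\ge\sum_j t_j\,\kappa(t_j)\,e^{ah_j}.
\]
\end{thm}
\begin{proof}
For $u$ in $\UU$, we define
\[
\NN(u)=2\langle1,u\rangle-\|u\|^2 .
\]
Let $u_w(x)=\P[x+Y_w\ge0]$. By (\ref{e:mass}),
$0\le\NN(u_w)\le2\Gamma(w)$. The largest height on the $j$th piece is
$h_j^+=h_j+t_j/2$. In view of (\ref{e:Ckappa}), it is enough to prove
that
\begin{equation}
   \label{e:induction}
\NN(u_w)\ge\sum_j\CC(t_j)\,e^{ah_j^+}.
\end{equation}
This holds for the empty schedule. We assume that it holds for $w$, we
write $u=u_w$, and we place a new piece of length $t$ in front of $w$.

If the new piece is red, then $Y_w$ becomes $B_t+Y_w$ and $u$ becomes
$U_tu$. By (\ref{e:adjoint}) and Lemma~\ref{t:szego},
\[
\NN(U_tu)=2e^{at}\langle1,u\rangle-\|U_tu\|^2
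=e^{at}\big(\NN(u)+\DD_t(u)\big)
\ge e^{at}\NN(u)+e^{at}\CC(t).
\]
The former heights have increased by $t$ and the largest height on the
new piece is $t$, so that (\ref{e:induction}) is preserved.

If the new piece is green, then $Y_w$ becomes $(Y_w-B'_t)^+$. The new
function $u'\in\UU$ equals $1$ for $x\ge0$ and equals $v=V_tu$ for $x<0$.
In either case, $2u'-u'^2=2v-2u'v+u'^2$. Therefore, by (\ref{e:adjoint})
and Lemma~\ref{t:szego},
\begin{align*}
\NN(u')
 & =2e^{-at}\langle1,u\rangle-2e^{-at}\langle u,U_tu'\rangle+\|u'\|^2\\
 & =e^{-at}\NN(u)+e^{-at}\|u-U_tu'\|^2+\DD_t(u')\\
 & \ge e^{-at}\NN(u)+\CC(t).
\end{align*}
The former heights have decreased by $t$ and the largest height on the
new piece is $0$, so that (\ref{e:induction}) is preserved again.
\end{proof}

Reflection positivity enters through the square $\|u-U_tu'\|^2$. We use
the theorem in the following two forms.

\begin{cor}
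   \label{t:forms}
For a schedule $w$ of integer length $L\ge1$,
\begin{align}
   \label{e:geometric}
\ln\Gamma(w) & \ge\ln L+\frac1L\int_0^L
   \big(ah(t)+\ln\kappa(\ell(t))\big)\ud t,\\
   \label{e:crude}
\Gamma(w) & \ge\kappa(0)\,e^{-a}\sum_{0\le t\le L-1}e^{ah(t)}.
\end{align}
\end{cor}
\begin{proof}
For (\ref{e:geometric}), take the blocks as pieces and apply Jensen's
inequality with the weights $\ell_j/L$. For (\ref{e:crude}), cut also at
all integer times and use $\kappa\ge\kappa(0)$.
\end{proof}

\section{Clump rates}
\label{s:clumps}

The line reaches a high level $k$ through a long climb of $\{X_t\}$. We
sort the climbs according to the window of time in which they begin and
the window in which they end.

Let $\P^*$ be the law obtained by interchanging $p$ and $q$. Let $D$ be
the increment of $\{X_t\}$ over a stretch on which $h$ increases by
$\Delta$. By (\ref{e:mirror}),
\begin{equation}
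   \label{e:tilt}
\P[D=x]=\eta^xe^{a\Delta}\,\P^*[D=x],
\qquad
\E\eta^{-D}=e^{a\Delta}.
\end{equation}
Under $\P^*$, $D$ is a shifted binomial variable, or the difference of
two independent Poisson variables. If the stretch has length $t$, the
mean is $mt+\Delta/2$, and the variance is $pqt$ in discrete time and
$t/2+m\Delta\ge pt$ in continuous time. By the local limit theorem,
$\P^*[D=x]$ differs from the corresponding normal density by
$o(t^{-1/2})$, uniformly in $x$ and $\Delta$.

Now take two windows $I=[s_0,s_1]$ and $I'=[t_0,t_1]$, with
$s_1\le t_0$, and define the event
\[
E(I,I')=[X_t-X_s\ge k\mbox{ for some }s\in I,\ t\in I'].
\]
It may be written as $[\xi+D+\zeta\ge k]$, where
\[
\xi=\max_{s\in I}(X_{s_1}-X_s),\qquad
D=X_{t_0}-X_{s_1},\qquad
\zeta=\max_{t\in I'}(X_t-X_{t_0})
\]
are independent. With $\Delta=h(t_0)-h(s_1)$ and $f(x)=\P^*[D=x]$, we
obtain from (\ref{e:tilt}) that
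\begin{equation}
   \label{e:pair}
\P[E(I,I')]=\eta^ke^{a\Delta}\sum_{y\ge0}\eta^y\,
\E\big[\eta^{-\xi-\zeta}f(k+y-\xi-\zeta)\big].
\end{equation}
The \emph{weight} of the two windows is
\begin{equation}
   \label{e:weight}
W=e^{a\Delta}\,\E\eta^{-\xi}\,\E\eta^{-\zeta}
 =e^{a\Delta}\,\Gamma(\overleftarrow{w_I})\,\Gamma(w_{I'}),
\end{equation}
where $w_I$ is the part of the schedule that lies in $I$, and the arrow
means that it is read backwards.

We deal with the fixed cycle first.

\begin{lem}
   \label{t:fixed}
Fix $p$, $\ell$ and $\eps>0$. There are $k_0$ and $T_0$ such that
\[
\P_{w_\ell}[M_T<k]\ge\exp(-(1+\eps)\chi(\ell)\,T\eta^k)
\qquad\mbox{for $k\ge k_0$, $T\ge T_0$.}
\]
This remains true if $w_\ell$ is started at any point of its cycle.
\end{lem}
\begin{proof}
Let $\{Z_j\}$ be the random walk with $Z_0=0$ and steps distributed as
$B_\ell-B'_\ell$, and let $\Gamma_n=\E\eta^{-\max(Z_0,\ldots,Z_n)}$.
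Spitzer's identity~\cite{spitzer56} reads
\[
\sum_{n\ge0}y^n\,\E\theta^{\max(Z_0,\ldots,Z_n)}
=\exp\sum_{j\ge1}\frac{y^j}{j}\,\E\theta^{Z_j^+}.
\]
Both sides are power series in $y$ and $\theta$ with non-negative
coefficients, so that we may take $\theta=1/\eta$. We have
$\E\eta^{-Z_j}=1$ and $\min(1,\eta^{-x})=\int z^{-x}\ud\nu$, and
$\E z^{-Z_j}=\psi^{\ell j}$ by (\ref{e:symbol}). Hence
\[
\E\eta^{-Z_j^+}=2-\E\min(1,\eta^{-Z_j})=2-\int\psi^{\ell j}\ud\nu,
\]
and
\[
\sum_{n\ge0}y^n\Gamma_n=(1-y)^{-2}\exp\int\ln(1-y\psi^\ell)\ud\nu .
\]
The exponential factor is analytic in a disk of radius greater than $1$,
and so $\Gamma_n\sim n\,\CC(\ell)$ as $n\to\infty$.

Continue $w_\ell$ indefinitely and divide time into adjacent windows
$I_0,I_1,\ldots$ of length $L=2n\ell$. For any two of them, $\Delta=0$,
$\E\eta^{-\xi}=\Gamma_n$ and $\E\eta^{-\zeta}=e^{a\ell}\Gamma_{n-1}$. By
(\ref{e:Ckappa}), their weight satisfies $W\sim L^2\kappa(\ell)^2$ as
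$n\to\infty$. We fix $n$ so that $W\le(1+\eps/3)L^2\kappa(\ell)^2$.

Under $\P^*$, the sequence $\{X_{jL}\}$ is an aperiodic random walk on
$\ZZ$ with mean step $mL>0$. Its Green function
$\sum_{j\ge0}\P^*[X_{jL}=x]$ is bounded, and it tends to $1/(mL)$ as
$x\to\infty$ by the renewal theorem \cite[Section 24]{spitzer}. Thus,
(\ref{e:pair}) and dominated convergence give
\[
\lim_{k\to\infty}\eta^{-k}\sum_{j\ge1}\P[E(I_0,I_j)]
=\frac{W}{(1-\eta)mL}\le(1+\eps/3)L\chi(\ell).
\]
A climb of $k$ inside one window has probability at most
$\P[B_L\ge k]=o(\eta^k)$. For large $k$, therefore, the event that a
climb of $k$ begins in a given window has probability at most
$(1+\eps/2)L\chi(\ell)\eta^k$.

These events are increasing in the upward jumps and decreasing in the
downward jumps. By Harris's inequality (\cite{harris}, and
\cite[Theorem 20.4]{lp} for Poisson processes), the probability that none
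of them occurs is at least the product of the individual probabilities
of not occurring. A stretch of length $T$ is covered by at most $T/L+2$
windows, so that
\[
\P[M_T<k]\ge\big(1-(1+\eps/2)L\chi(\ell)\eta^k\big)^{T/L+2},
\]
and the lemma follows.
\end{proof}

For a general schedule, $\chi(\ell)$ is replaced by a geometric mean over
the blocks. We write $x\wedge K$ for $\min(x,K)$.

\begin{thm}
   \label{t:rate}
Fix $p$, $K>0$ and $\eps>0$. There is a $k_0$ such that, for $k\ge k_0$,
$T\ge k^3$ and every schedule $w$ of length $T$ that is green at most
half of the time,
\[
-\ln\P_w[M_T<k]\ge(1-\eps)\,T\eta^k
\exp\Big(\frac1T\sum_j\ell_j\ln\chi(\ell_j\wedge K)\Big).
\]
\end{thm}
\begin{proof}
We fix $A>0$ and two integers $L\ge b\ge1$, to be chosen at the end, and
we set $d=L+b$. The symbols $o$ and $O$ refer to $k\to\infty$. They may
depend on $p$, $K$, $A$, $b$ and $L$, but they are uniform in $T\ge k^3$
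and in $w$. Constants $C_A$ and $C_K$ depend only on $p$ and on their
index.

The windows are $I_i=[id,id+L]$, for $0\le i<N=\lfloor T/d\rfloor$. We
gather them in \emph{groups} of $k^3$ consecutive windows, the last group
being possibly smaller. Let $\JJ$ be the set of integers $j$ with
$|mjd-k|\le A\sqrt k$, and define
\[
\varphi_j=\frac1{\sqrt{2\pi vk}}\exp\Big(-\frac{(mjd-k)^2}{2vk}\Big),
\]
where $v=pq/m$ in discrete time and $v=1/(2m)$ in continuous time. We
have $k^{-1/2}\le C_A\varphi_j$ for $j$ in $\JJ$, and
\begin{equation}
   \label{e:riemann}
\sum_{j\in\JJ}\varphi_j=\frac{\theta_A}{md}+o(1),
\end{equation}
where $\theta_A$ is the mass of $[-A,A]$ under the centred normal
distribution with variance $v$.

A \emph{pair} is a couple $\alpha=(I_i,I_{i+j})$ of windows of the same
group, with lag $j$ in $\JJ$. We write $E_\alpha$, $\Delta_\alpha$ and
$W_\alpha$ for the objects in (\ref{e:pair}, \ref{e:weight}), and we set
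$\varphi_\alpha=\varphi_j$. The pair is \emph{regular} if
$|\Delta_\alpha|\le k^{1/4}$, and \emph{steep} if
$\Delta_\alpha>k^{1/4}$. Different groups involve independent increments,
and so
\begin{equation}
   \label{e:groups}
-\ln\P_w[M_T<k]\ge\sum_{\rm groups}
\P[E_\alpha\mbox{ occurs for some pair $\alpha$ of the group}].
\end{equation}

\smallskip\noindent{\it Step 1: one pair.}
For a regular pair, the local limit theorem gives
$f(k+x)=(1+o(1))\varphi_\alpha$ for each fixed $x$. The variables $\xi$
and $\zeta$ are stochastically smaller than $B_L$, whatever the schedule,
and $\E\eta^{-B_L}$ is finite. We may therefore restrict $y$, $\xi$ and
$\zeta$ in (\ref{e:pair}) to a large bounded range, and we find that
\begin{equation}
   \label{e:one}
\P[E_\alpha]\ge(1-o(1))\,\frac{\eta^k}{1-\eta}\,\varphi_\alpha W_\alpha .
\end{equation}

\smallskip\noindent{\it Step 2: steep pairs.}
If $\alpha$ is steep, we turn red into green between its two windows
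until $\Delta_\alpha$ lies in $[k^{1/4}-2,k^{1/4}]$. This can only
decrease $\P[E_\alpha]$. As $\Gamma\ge1$, the new weight is at least
$\exp(a(k^{1/4}-2))$, and (\ref{e:one}) shows that
$\P[E_\alpha]\ge k^6\eta^k$ for large $k$. If $Tk^{-5}$ groups or more
contain a steep pair, then the right-hand side of (\ref{e:groups}) is at
least $kT\eta^k\ge\chi(K)T\eta^k$, and the theorem holds. We assume from
now on that there are fewer such groups.

For $j$ in $\JJ$, let $\II_j$ be the set of $i$ such that
$(I_i,I_{i+j})$ is a pair and is not steep. The groups with a steep pair
contain at most $Tk^{-2}$ windows, and $O(k)$ indices are lost at the end
of each group. Thus, $\II_j$ contains all but $O(Tk^{-2})$ of the indices
$0,\ldots,N-1$.

\smallskip\noindent{\it Step 3: all regular pairs.}
We apply Bonferroni's inequality to the regular pairs of each group. The
single terms are bounded in (\ref{e:one}) and the double terms in
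Lemma~\ref{t:overlap}. With $\beta=\psi(0)^{1/2}<1$, we obtain
\begin{equation}
   \label{e:bonferroni}
-\ln\P_w[M_T<k]\ge(1-C_A\beta^b-o(1))\,\frac{\eta^k}{1-\eta}
\sum_{\alpha\ {\rm regular}}\varphi_\alpha W_\alpha .
\end{equation}

\smallskip\noindent{\it Step 4: the sum of the weights.}
Let $\bar h_i$ be the mean of $h$ over $I_i$. Let $\bar y_i$ and $\bar y$
be the means of the bounded function $\ln\kappa(\ell(t)\wedge K)$ over
$I_i$ and over $[0,T]$. Cutting the schedule at the ends of a window does
not change $\ell(t)\wedge K$ at points that are farther than $K$ from
these ends. We apply (\ref{e:geometric}) to both factors $\Gamma$ in
(\ref{e:weight}). Their mean heights are $h(id+L)-\bar h_i$ and
$\bar h_{i+j}-h((i+j)d)$, and $\kappa$ is increasing, so that
\begin{equation}
   \label{e:logW}
\ln W_\alpha\ge2\ln L+a(\bar h_{i+j}-\bar h_i)
+\bar y_i+\bar y_{i+j}-C_K/L .
\end{equation}

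We now average over $i$ in $\II_j$. The heights telescope: since
$j=O(k)$, $h(0)=0$ and $h(T)\ge0$,
\[
\sum_{0\le i<N-j}(\bar h_{i+j}-\bar h_i)
=\sum_{N-j\le i<N}\bar h_i-\sum_{0\le i<j}\bar h_i\ge-O(k^2).
\]
Each difference on the left is $O(k)$, and restricting the sum to $\II_j$
changes it by $O(T/k)$. As $T\ge k^3$, the average of
$\bar h_{i+j}-\bar h_i$ over $\II_j$ is at least $-O(1/k)$. The gaps
between the windows fill a fraction $b/d$ of the time, and so the
averages of $\bar y_i$ and of $\bar y_{i+j}$ are at least
$\bar y-C_Kb/L-o(1)$. By (\ref{e:logW}) and Jensen's inequality,
\begin{equation}
   \label{e:sumW}
\sum_{i\in\II_j}W_{(I_i,I_{i+j})}\ge
(1-o(1))\,\frac Td\,L^2\exp(2\bar y-C_Kb/L).
\end{equation}
The pairs in this sum that are not regular have $\Delta_\alpha<-k^{1/4}$,
hence $W_\alpha=o(1)$. As $\bar y\ge\ln\kappa(0)$, the inequality remains
true if we remove them.

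We combine (\ref{e:riemann}, \ref{e:bonferroni}, \ref{e:sumW}) and find
that $-\ln\P_w[M_T<k]$ is at least
\[
(1-C_A\beta^b-o(1))\,\theta_A\,(L/d)^2\,e^{-C_Kb/L}\;
T\eta^k\,\frac{e^{2\bar y}}{(1-\eta)m}.
\]
By (\ref{e:chi}), the last fraction is the exponential in the statement.
It remains to choose $A$, then $b$, then $L$ and finally $k_0$
sufficiently large.
\end{proof}

\section{Optimal schedules}
\label{s:optimal}

Theorem~\ref{t:rate} has separated the blocks from one another, and
convexity now shows that they should have equal lengths.

\medskip
\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\sigma=\ell\,(\ln\chi)'(\ell)$. By Lemma~\ref{t:convex}, $\sigma>0$
and we may choose $K>\ell$ so that $\ln\chi(K)\ge\ln\chi(\ell)+\sigma+1$.
We define
\[
\delta(x)=\ln\chi(x\wedge K)-\ln\chi(\ell)-\sigma(1-\ell/x),
\qquad x>0.
\]
For $x\le K$, $x\delta(x)$ is the difference between the strictly convex
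function $x\ln\chi(x)$ and its tangent at $\ell$. For $x\ge K$,
$\delta(x)\ge1$. Moreover, $\delta$ is continuous and tends to infinity
at $0$. Thus, $\delta$ is non-negative, and it is bounded away from $0$
outside any neighbourhood of $\ell$.

A schedule in $\WW(T,\ell)$ has $n\le T/\ell+1$ blocks, so that
\begin{align}
   \nonumber
\frac1T\sum_j\ell_j\ln\chi(\ell_j\wedge K)
 & =\ln\chi(\ell)+\sigma\Big(1-\frac{n\ell}T\Big)
    +\frac1T\sum_j\ell_j\delta(\ell_j)\\
   \label{e:tangent}
 & \ge\ln\chi(\ell)-\frac{\sigma\ell}T+\frac1T\sum_j\ell_j\delta(\ell_j).
\end{align}
Part (a) follows from (\ref{e:tangent}), Theorem~\ref{t:rate} and
Lemma~\ref{t:fixed}.

To prove (b), we take $\eps\le1/2$ and $T$ large, and we write
$x_k=\chi(\ell)T\eta^k$. For $k_0\le k\le T^{1/3}$, the $k$th term of the
sum is at most
\[
e^{-(1-\eps)x_k}-e^{-(1+\eps)x_k}\le2\eps\,x_ke^{-x_k/2}
\]
by (a). As the $x_k$ form a geometric sequence, these terms add up to at
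most $C\eps$, where $C$ depends only on $\eta$. For $k>T^{1/3}$, the
$k$th term is at most $\P_{w_\ell}[M_T\ge k]\le2x_k$ by
Lemma~\ref{t:fixed}. For $k<k_0$, it is at most
$\P_w[M_T<k_0]\le\exp(-x_{k_0}/2)$. These last two ranges contribute
$o(1)$ as $T\to\infty$, and $\eps$ is arbitrary. The statement about the
means follows from $\E(M_T)=\sum_{k\ge1}(1-\P[M_T<k])$.

Suppose that the conclusion of (c) fails. Along some sequence of values
of $T$, the last term in (\ref{e:tangent}) is then at least $2\gamma$,
for some $\gamma>0$. We choose $k$ so that $\eta<x_k\le1$. For large $T$
in the sequence,
\[
\P_w[M_T<k]\le\exp(-e^\gamma x_k),
\qquad
\P_{w_\ell}[M_T<k]\ge\exp(-x_k)-o(1).
\]
The contribution of this level to $\E_w(M_T)-\E_{w_\ell}(M_T)$ is
positive and bounded away from $0$. By (b), the other levels together
contribute at least $-o(1)$, and this contradicts the assumption of (c).
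\end{proof}

\begin{proof}[Proof of Theorem \ref{t:intersection}]
We consider one stream and drop its index. Let $r=c-g$, and set
\[
\ell=\lambda r+\mu g,\qquad p=\lambda r/\ell,\qquad q=\mu g/\ell,
\]
so that $0<p<q=1-p$. We stretch the red intervals by the factor $\ell/r$
and the green intervals by the factor $\ell/g$. This change of time does
not affect the maximum of the line, and it turns the rates $\lambda$ and
$\mu$ into $p$ and $q$. An $N$-plan becomes a schedule of length
$T=2N\ell$ that is green half of the time and switches at most $2N$
times, that is, a member of $\WW(T,\ell)$. A fixed plan becomes $w_\ell$,
started at some point of its cycle.

The proof of Theorem~\ref{t:main}(b) uses no property of $w_\ell$ other
than Lemma~\ref{t:fixed}, which holds for every starting point.
Therefore,
\[
\P_{\rm plan}[M^{(i)}<k_i]\le\P_{\rm fixed}[M^{(i)}<k_i]+o(1)
\]
for each $i$, uniformly in the plan and in $k_i$. The streams are
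independent, and we multiply these $J$ inequalities.
\end{proof}

\begin{rem} \em
   \label{r:one}
For $\ell=1$ in discrete time, $1-\psi=|q-pe^{\ic\omega}|^2$, so that
$\CC(1)=(q-p)^2/q^2$ and $\chi(1)=(q-p)^2/(2pq)$. Once the event
$[M_T<k]$ is written as $[M_T\le k-1]$, this agrees with the constant
$\chi_1(p)/2=p(q-p)^2/(2q^3)$ of \cite{fllm,fl}. Lemma~\ref{t:convex}
shows that $\chi(\ell)$ increases with $\ell$ for every $p<1/2$, which
extends the comparison made in~\cite{fl} for $\ell\le3$.
\end{rem}

\begin{rem} \em
   \label{r:small}
The fixed cycle need not be optimal for a given horizon and a given
level. Take $\ell=2$, $k=4$ and $T\ge6$ in discrete time. Six arrivals in
the first six slots make a line of four cars, and so
$\P_{w_2}[M_T\ge4]\ge p^6$. The schedule $w_3$ also belongs to
$\WW(T,2)$. Under $w_3$, a climb of four has to span a whole green block
and needs seven arrivals, so that $\P_{w_3}[M_T\ge4]=O(p^7)$. For small
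$p$, the longer cycle is the better one at this level.
\end{rem}

\appendix

\section{Overlapping clumps}
\label{s:overlap}

We keep the windows, groups and pairs of the proof of
Theorem~\ref{t:rate}, and we recall that $\beta=\psi(0)^{1/2}<1$. In this
section, $C$ denotes constants that depend only on $p$.

\begin{lem}
   \label{t:overlap}
If $\alpha$ and $\alpha'$ range over the regular pairs of one group, then
\[
\sum_{\alpha\ne\alpha'}\P[E_\alpha\cap E_{\alpha'}]\le
(C\beta^b+o(1))\,k^{-1/2}\eta^k\sum_\alpha W_\alpha .
\]
\end{lem}
\begin{proof}
For $\alpha=(I_i,I_{i'})$, let $Q_\alpha$ be the set of couples of
integers $(s,t)$ with $id<s\le id+L$ and $i'd\le t<i'd+L$. These sets are
disjoint, and $t-s=k/m+O(\sqrt k)$ on each of them. We write
$e_{st}=\exp(a(h(t)-h(s)))$. Applying (\ref{e:crude}) to both factors
$\Gamma$ in (\ref{e:weight}), we see that
\begin{equation}
   \label{e:first}
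\sum_{(s,t)\in Q_\alpha}e_{st}\le C\,W_\alpha .
\end{equation}

Let $R_{st}$ be the sum of $X_t-X_s$ and of the number of upward jumps in
$(s-1,s]$ and $(t,t+1]$. The event $E_\alpha$ implies that $R_{st}\ge k$
for some $(s,t)$ in $Q_\alpha$. Hence, $E_\alpha\cap E_{\alpha'}$ implies
that
\[
R=\tfrac12(R_{st}+R_{s't'})\ge k
\]
for some $(s,t)$ in $Q_\alpha$ and some $(s',t')$ in $Q_{\alpha'}$.

By (\ref{e:symbol}) with $\omega=0$, the increment $D$ over a stretch of
length $u$ on which $h$ increases by $\Delta$ satisfies
$\E\eta^{-D/2}=\beta^ue^{a\Delta/2}$. We use this on the symmetric
difference of $[s,t]$ and $[s',t']$, and we use (\ref{e:tilt}) on their
intersection. The additional jumps in $R$ affect the independent
contributions of at most four unit intervals, each by a bounded factor.
If $u$ is the length of the symmetric difference, we obtain
\begin{equation}
   \label{e:half}
\E\eta^{-R}\le C\beta^u\sqrt{e_{st}\,e_{s't'}}
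\le C\beta^u(e_{st}+e_{s't'}).
\end{equation}

Assume first that $|s-s'|\le k/(2m)$. For large $k$, the two intervals
have an intersection of length at least $k/(3m)$, and
$u=|s-s'|+|t-t'|$. The increment $D$ over the intersection is independent
of $R-D$. By (\ref{e:tilt}) and the local limit theorem,
\[
\P[D\ge y]=\E\eta^{-D}\sum_{x\ge y}\eta^x\,\P^*[D=x]
\le Ck^{-1/2}\eta^y\,\E\eta^{-D}
\]
for every real $y$. We condition on $R-D$ and find that
\[
\P[R\ge k]\le Ck^{-1/2}\eta^k\,\E\eta^{-R}.
\]
As $\alpha\ne\alpha'$, one of $|s-s'|$ and $|t-t'|$ is at least $b$. For
a given $(s,t)$, the sum of $\beta^u$ over these $(s',t')$ is therefore
at most $C\beta^b$.

Assume next that $|s-s'|>k/(2m)$. Then $u\ge k/(2m)$, and we use Markov's
inequality, $\P[R\ge k]\le\eta^k\,\E\eta^{-R}$. A group contains $O(k^6)$
couples $(s',t')$, so that for a given $(s,t)$ the sum of $\beta^u$ is
now $o(k^{-1/2})$.

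We add the two cases. By (\ref{e:half}) and the symmetry between $(s,t)$
and $(s',t')$,
\[
\sum_{\alpha\ne\alpha'}\P[E_\alpha\cap E_{\alpha'}]\le
(C\beta^b+o(1))\,k^{-1/2}\eta^k\sum_\alpha\sum_{(s,t)\in Q_\alpha}e_{st},
\]
and (\ref{e:first}) gives the result.
\end{proof}

\end{document}
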